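# The Undamped LPNN-LCA Network Settles at the Optimal Rate on Large Noisy Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basis pursuit (BP) estimates a sparse signal by minimizing its $l_1$-norm subject to the measurements. It can be run on an analog circuit that combines the Lagrange programming neural network (LPNN) with the locally competitive algorithm (LCA). The plain combination was set aside as possibly unstable, in favour of versions with damping terms. This paper asks how much the damping buys. At every fixed size, the undamped network fails to converge from almost every initial state. On large Gaussian problems, however, its oscillation dies down whenever the observation is noisy or the signal is too dense for exact recovery. From time $t$ on, the root-mean-square distance to the BP solution stays below $C/t$, with $C$ independent of the dimension. No network built from Lipschitz neurons and products with the measurement matrix and its transpose achieves a better order.

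## I. Introduction

Many tasks in imaging and communication require a sparse vector $x_0\in\mathbb R^n$ to be estimated from an observation $b\approx\Phi x_0$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. The BP estimate solves

$$\min\|x\|_1\quad\text{s.t.}\quad\Phi x=b.\tag{1}$$

Analog networks aim to solve (1) in a time that does not grow with $n$. Combining LPNN [4] with LCA [5] gives the simplest such network, equation (2) below. Wang, Feng and Leung [1] report from preliminary simulations that it may be unstable. They therefore use the augmented term of [2], or a new projection term, and they also test the resulting networks on noisy data. A globally stable model is presented in [3]. We ask what the discarded network does on such data, and whether the added terms improve the order of the settling time.

Earlier work suggests a pessimistic answer. The discarded network is a saddle-point flow of Arrow–Hurwicz type. Without strict convexity such flows can oscillate forever [6], and the usual guarantees concern time averages [7].

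Even for convergent methods, the known rates tend to depend on the instance or its size. Douglas–Rachford splitting for BP is eventually linear [8]. A restarted primal-dual method finds the optimal basis of a random Gaussian linear program in $\widetilde O(n^{2.5})$ iterations [9]. Dimension-free rates are known for LCA on the LASSO under restricted isometry [10], and for message passing when recovery is exact [11]. For noisy BP, Li and Wei [12] determine the limiting risk through a tuned message passing scheme. We know of no dimension-free rate for the state of an undamped flow on a linear program.

Our main result, Theorem 3, gives the rate $1/t$, with no averaging, restarts or tuning. The intuition is that energy is lost only while a neuron is on the wrong side of its threshold. When the error has size $\varepsilon$, a fraction of order $\varepsilon$ of the neurons are close enough to cross, and each loses energy at rate $\varepsilon^2$. This suggests $d(\varepsilon^2)/dt\approx-\varepsilon^3$. The work lies in proving that the error cannot avoid those few neurons.

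Section II gives the background, and Section III develops a large-system model. Stability is analysed in Section IV and convergence time in Section V. Section VI concludes.

## II. Background

### A. Notation

For vectors of length $n$ or $m$, we write $\langle p,q\rangle=p^{\mathrm T}q/n$ and $\|p\|^2=\langle p,p\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual ones. Products and scalar functions act entrywise, and $T_\theta(u)=\operatorname{sign}(u)(|u|-\theta)_+$. The letters $Z,Z'$ denote independent standard normal variables. Positive constants $c,C$ never depend on $n$ or $t$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### B. LPNN-LCA Framework

The state is $w=(u,\lambda)$ and the output is $x=T_1(u)$. Put $g=u-x\in\partial\|x\|_1$. The undamped network [1, Sec. II-D] is

$$\dot u=-g-\Phi^{\mathrm T}\lambda,\qquad\dot\lambda=\Phi x-b.\tag{2}$$

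Call the right-hand sides $M$ and $N$. The damped networks of [1], [2] subtract $\Phi^{\mathrm T}N$ from the first, add $\Phi M$ to the second, or do both. The equilibria are the KKT points of (1).

Fix an equilibrium $w^*$, and let a tilde denote the deviation from it. Define

$$V=\tfrac12\|\tilde x\|^2-\langle x^*,\tilde g\rangle+\tfrac12\|\tilde\lambda\|^2,\qquad J=\langle\tilde x,\tilde g\rangle .$$

Entrywise, $x\tilde g\ge0$ and $-x^*\tilde g\ge0$. Also $\frac12\tilde x^2-x^*\tilde g=\int_{u^*}^u(T_1(s)-x^*)ds\le\frac12\tilde u^2$. Hence the gradient of $V$ is $(\tilde x,\tilde\lambda)$, and

$$\dot V=-J\le0,\qquad\|\tilde x\|^2+\|\tilde\lambda\|^2\le2V\le\|\tilde w\|^2.\tag{3}$$

Since $\dot u=-\tilde u+\tilde x-\Phi^{\mathrm T}\tilde\lambda$, there is $C_0$, depending only on the operator norm of $\Phi$, such that

$$\|\tilde w(t)\|\le e^{-(t-s)}\|\tilde w(s)\|+C_0\sqrt{V(s)},\qquad t\ge s.\tag{4}$$

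### C. Measurement Model

Let $m/n\to\delta\in(0,1)$ and $\kappa=\delta^{-1/2}$. The entries of $\Phi$ are i.i.d. $N(0,1/m)$, and $b=\Phi x_0+\sigma\xi$ with $\xi$ standard normal. The entries of $x_0$ are i.i.d. copies of a bounded variable $X$, with $\rho=\mathbb P(X\ne0)$. Each initial state vector has i.i.d. entries of finite variance, and may be zero. All these objects are independent.

We assume that

$$\sigma>0\quad\text{or}\quad\delta<\inf_{s\ge0}\big\{\rho(1+s^2)+(1-\rho)\mathbb E(|Z|-s)_+^2\big\}.\tag{5}$$

The second alternative is the failure side of the Donoho–Tanner transition [11]. The next equations are those of [12].

**Lemma 1:** *There are $\tau,\theta>0$ with*

$$\mathbb P(|X+\tau Z|>\theta)=\delta,\qquad\mathbb E(T_\theta(X+\tau Z)-X)^2+\delta\sigma^2=\delta\tau^2.\tag{6}$$

Proof: The first equation defines a continuous function $\theta(\tau)>0$. Let $F(\tau)$ be the left side of the second equation divided by $\tau^2$.

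As $\tau\to\infty$, $\theta/\tau$ tends to the $s$ with $\mathbb P(|Z|>s)=\delta$. Thus $F\to\mathbb E(|Z|-s)_+^2=\delta-s\,\mathbb E(|Z|-s)_+<\delta$.

As $\tau\to0$, $F\to\infty$ if $\sigma>0$. If $\sigma=0$, apply Fatou's lemma along subsequences with $\theta/\tau\to s\in[0,\infty]$. It shows that $\liminf F$ is at least the infimum in (5). In either case $F$ takes the value $\delta$. ∎

### D. Gaussian Matrices

The extreme singular values of $\Phi$ converge in probability to $\kappa\pm1$.

We also use Gordon's comparison [13] in the following form. Let $\gamma_1\in\mathbb R^n$ and $\gamma_2\in\mathbb R^m$ be independent standard normal vectors, and let $\kappa_n=\sqrt{n/m}$. For compact $S\subset\mathbb R^n\times\mathbb R^m$ and $\eta>0$,

$$\mathbb P\Big(\min_{(p,q)\in S}\|\Phi p-q\|\le\eta\Big)\le2\,\mathbb P\Big(\min_{(p,q)\in S}\big\{\big\|\kappa_n\|p\|\gamma_2-q\big\|-\kappa_n\langle\gamma_1,p\rangle\big\}\le2\eta\Big).\tag{7}$$

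The same holds for $\Phi^{\mathrm T}$ with $\gamma_1,\gamma_2$ exchanged.

## III. Development of the Large-System Model

### A. The Limit Network

Call $x_0$, $\xi$ and the initial states the *seeds*. A *program* is a fixed finite list of steps. Each step multiplies an earlier vector by $\Phi$ or $\Phi^{\mathrm T}$, or applies a Lipschitz function entrywise to earlier vectors of equal length.

A *Lipschitz network* is a differential equation for finitely many vectors, whose right-hand side and output are computed from the state and $b$ by programs. Network (2) and its damped versions are examples.

Take a probability space carrying one entry of each length-$n$ seed, together with an independent infinite sequence of standard normals. Let $H_1$ be its $L^2$ space, and let $G_1$ be the closed span of the normals. Define $H_2\supset G_2$ in the same way for length $m$, with inner product $\delta\,\mathbb E[pq]$.

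Fix surjective linear isometries $U:H_1\to G_2$ and $W:H_2\to G_1$. Then $P=WW^{\mathrm T}$ is the projection onto $G_1$, where $\mathrm T$ now denotes the adjoint. Set

$$\Phi=U+\kappa W^{\mathrm T},\qquad b=\Phi X+\sigma\xi.\tag{8}$$

Note that $(\kappa-1)\|\lambda\|\le\|\Phi^{\mathrm T}\lambda\|\le(\kappa+1)\|\lambda\|$. Every program and Lipschitz network can be run in this *limit model*.

The next lemma is state evolution, proved by the conditioning method of [14], [15]. A similar operator notation appears in [16].

**Lemma 2:** *For a program started from the seeds, the joint empirical law of the entries of its length-$n$ vectors converges to their joint law in the limit model. Convergence is in probability, in quadratic Wasserstein distance. The same holds for length $m$, and jointly for Lipschitz networks at finitely many fixed times.*

Proof: We use induction on the steps. Entrywise steps are immediate, and the two kinds of product are symmetric.

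Consider a product $\Phi p$, after earlier products $\Phi p_i$ and $\Phi^{\mathrm T}q_j$. By Gram–Schmidt with deterministic coefficients, we may assume that the limits of the $p_i$ and $p$ are orthonormal, and likewise those of the $q_j$. A vector with zero limit can be replaced by zero, since this changes later vectors by $o(1)$.

Given the past, $\Phi$ is Gaussian subject to the earlier products. Therefore

$$\Phi p=\kappa\gamma+\sum_j\langle\Phi^{\mathrm T}q_j,p\rangle q_j+o(1),$$

where $\gamma$ is a fresh standard normal vector.

In the limit model, by induction, earlier variables are functions of the seeds and of the $Wq_j$ or the $Up_i$, respectively. So $Up$ is an independent normal variable of variance $\kappa^2$, and $Pp$ lies in the span of the $Wq_j$. Thus $\kappa W^{\mathrm T}p=\sum_j\langle\Phi^{\mathrm T}q_j,p\rangle q_j$, which matches the display.

Finally, the Euler approximations of a network are programs. They converge uniformly in $n$ when $\Phi$ and the seeds have bounded norms, and they also converge in the limit model. ∎

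### B. Properties Analysis

We first construct an equilibrium. For $0\le d\le\tau$, let $T_{\theta,d}(y)=\mathbb E\,T_\theta(y+dZ')$ and

$$\varphi(d)=\kappa^2\,\mathbb E\operatorname{Var}\big(T_\theta(X+\sqrt{\tau^2-d^2}\,Z+dZ')\mid X,Z\big).$$

The Gaussian covariance identity gives

$$\varphi(d)=\kappa^2d^2\int_0^1\mathbb P(|Y_1|>\theta,\ |Y_2|>\theta)\,ds .$$

Here $Y_1,Y_2$ are the argument of $T_\theta$ at two copies of $Z'$ with correlation $s$. Their midpoint has bounded density and is independent of their difference, whose variance is at most $2d^2$. By (6), for $d>0$ and $s<1$ the integrand lies in $(0,\delta)$ and is at least $\delta-Cd$.

Put $d_0=\tau$ and $d_{q+1}^2=\varphi(d_q)$. Since $\varphi$ is continuous, $d_q$ decreases to zero. For large $q$ we have $1/d_{q+1}\le1/d_q+C$, so

$$d_q\ge c/(q+1).\tag{9}$$

In the limit model, let $\zeta_0=0$ and

$$h_q=T_{\theta,d_q}(X+\zeta_q)-X,\qquad\zeta_{q+1}=\kappa W(\sigma\xi-Uh_q).\tag{10}$$

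**Lemma 3:** *The $\zeta_q$ converge to some $\zeta^*\in G_1$, with $\|\zeta^*-\zeta_q\|=d_q$. Put $Y=X+\zeta^*$ and*

$$x^*=T_\theta(Y),\quad h^*=x^*-X,\quad g^*=\frac{\zeta^*-h^*}{\theta},\quad\lambda^*=\frac{Uh^*-\sigma\xi}{\theta}.$$

*Then $w^*=(x^*+g^*,\lambda^*)$ is an equilibrium of (2), and $\zeta^*=-\kappa\theta W\lambda^*$.*

Proof: We claim that $\langle\zeta_p,\zeta_q\rangle=\tau^2-d_q^2$ for $p\ge q$. This is clear for $q=0$. Suppose it holds for all indices up to $p$. Then $\zeta_p-\zeta_q$ is independent of $(X,\zeta_q)$ and has variance $d_q^2-d_p^2$. Hence $\mathbb E[h_p\mid X,\zeta_q]=h_q$, and (6) gives

$$\langle\zeta_{p+1},\zeta_{q+1}\rangle=\sigma^2+\kappa^2\|h_q\|^2=\tau^2-\varphi(d_q).$$

This proves the claim, and convergence follows.

Passing to the limit in (10) gives $\zeta^*=-\kappa\theta W\lambda^*$, so $\Phi^{\mathrm T}\lambda^*=-g^*$. Gaussian integration by parts and (6) give $Ph^*=\delta\zeta^*$. Therefore $\Phi h^*=Uh^*+\kappa\delta W^{\mathrm T}\zeta^*=\sigma\xi$. Finally, $g^*\in\partial|x^*|$. ∎

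Let $D$ be the indicator of $\{|Y|>\theta\}$, and let $\bar D=1-D$. The distance of a neuron from its threshold at equilibrium is

$$a=\big||u^*|-1\big|=D(|Y|-\theta)+\bar D(1-|Y|/\theta).$$

It has bounded density. Threshold crossings are recorded by $e=\tilde x-D\tilde u=\bar D\tilde x-D\tilde g$. Checking the cases $D=0$ and $D=1$ gives

$$\tilde x\tilde g\ge a|e|,\qquad e^2\le e(\bar D-D)\tilde u.\tag{11}$$

Network (2) becomes

$$\dot u=-\bar D\tilde u-\Phi^{\mathrm T}\tilde\lambda+e,\qquad\dot\lambda=\Phi D\tilde u+\Phi e.\tag{12}$$

Let $G$ be the orthogonal complement of $\zeta^*$ in $G_1$. Its elements are independent of $(X,\zeta^*)$. Define

$$\mathcal C=\operatorname{span}\{Dh^*,\bar Dh^*,D\zeta^*,\bar D\zeta^*\},\qquad\mathcal R=\mathcal C\oplus DG\oplus\bar DG.$$

Elements of $\mathcal R$ are conditionally Gaussian given $(X,\zeta^*)$. The space $\mathcal R$ contains $G_1$ and is invariant under $D$. Let $\Pi$ be the projection onto $\mathcal R$, let $Q=I-\Pi$, and let $O$ be the projection onto $\mathcal C^\perp$.

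We must also separate the directions generated by the equilibrium itself. Let $\mathcal M_1$ be the smallest closed subspace containing $\mathcal C$, $DW\mathcal M_2$ and $\bar DW\mathcal M_2$, where $\mathcal M_2=\mathbb R\xi\oplus U\mathcal M_1$. By minimality it is the closed span of these three spaces, so $\mathcal M_1\subset\mathcal R$.

We have $\lambda^*\in\mathcal M_2$. By independence,

$$W^{\mathrm T}\mathcal C\subset\mathbb R\lambda^*,\qquad W^{\mathrm T}DW\lambda\in\delta\lambda+\mathbb R\lambda^*\quad(\lambda\in H_2).$$

Hence $U$, $W$, $D$ and their adjoints preserve the pair $(\mathcal M_1,\mathcal M_2)$. They therefore commute with projection onto the orthogonal complements, which we denote by a subscript $\perp$.

## IV. Global Stability Analysis

### A. The Finite Network

The first theorem confirms the instability suspected in [1]. It is in the spirit of [6].

**Theorem 1:** *Let $\Phi$ be any matrix of full row rank, and let $b\neq0$. For Lebesgue-almost every initial state, the output of (2) has no limit.*

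Proof: Trajectories are bounded by (4). Suppose that $x(t)\to x_\infty$. Then $\dot\lambda$ converges, and its limit must be zero. The vector $v=u-x_\infty+\Phi^{\mathrm T}\lambda$ satisfies $\dot v=-v+o(1)$, so $v\to0$. Thus every limit point is an equilibrium.

Take one of them as $w^*$. Then $V\to0$ by (3), and $w\to w^*$ by (4). Near $w^*$, each $u_j$ lies in a common closed linear piece of $T_1$ with $u_j^*$, so $J=0$. Hence $V$ is eventually constant, and therefore zero.

It follows that $\Phi T_1(u)=b$ at some integer time. This equation defines a null set, because on each linear piece its left side is nonconstant or zero. The flow maps are bi-Lipschitz, so the initial state also lies in a null set. ∎

### B. The Limit Network

We now work in the limit model, where (3) and (4) remain valid. By (4), $\|\tilde w(t)\|\le\varepsilon_0$ for some $\varepsilon_0>0$. Constants may depend on $\varepsilon_0$, and always $0<\varepsilon\le\varepsilon_0$. Put $B=\varepsilon\|\Pi e\|$.

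The key lemma says that the error stays close to $\mathcal R$. It is a nonlinear version of the positive commutator argument of scattering theory [17].

**Lemma 4:** *On any finite time interval on which $\|\tilde w\|\le\varepsilon$,*

$$\int\big(\|Q\tilde u\|^2+\|e\|^2\big)\,dt\le C\varepsilon^2+C\int B\,dt,$$

*where $C$ does not depend on the length of the interval.*

Proof: Write $F_1\equiv F_2$ if $|\int(F_1-F_2)|\le C\varepsilon^2+C\int B$. The derivative of a function bounded by $C\varepsilon^2$ is $\equiv0$. So is $\langle e,v\rangle$ whenever $v(t)\in\mathcal R$ and $\|v\|\le C\varepsilon$.

Define

$$y=U^{\mathrm T}\tilde\lambda,\quad z=-\kappa W\tilde\lambda,\quad f=z-y=-\Phi^{\mathrm T}\tilde\lambda,\quad r=f+y_\perp .$$

Both $z_\perp$ and $r$ lie in $G_1+\mathcal M_1\subset\mathcal R$. Define also

$$\psi=\dot x-Df=\dot e+De,\qquad k=\dot g+\tilde g=\bar Df-\psi .$$

If $v\in\mathcal R$ is a fixed bounded linear image of $\tilde\lambda$, then $\|v\|+\|\dot v\|\le C\varepsilon$, and

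$$\langle\psi,v\rangle=\tfrac{d}{dt}\langle e,v\rangle+\langle e,Dv-\dot v\rangle\equiv0.\tag{13}$$

Now differentiate $\langle\tilde x,y_\perp+z_\perp\rangle=\langle(U-\kappa W^{\mathrm T})\tilde x_\perp,\tilde\lambda_\perp\rangle$. Since $\dot\lambda_\perp=(U+\kappa W^{\mathrm T})\tilde x_\perp$, the derivative of the second factor contributes

$$A=\|\tilde x_\perp\|^2-\kappa^2\|P\tilde x_\perp\|^2 .$$

The first factor contributes $\langle Df+\psi,y_\perp+z_\perp\rangle$. By (13),

$$0\equiv A+\|Dz_\perp\|^2-\|Dy_\perp\|^2+\langle\psi,y_\perp\rangle.\tag{14}$$

The process $u$ has a version with absolutely continuous paths, along which $\dot x\dot g=x\dot g=0$ almost everywhere. Thus $\langle\dot x,k\rangle=\frac d{dt}\langle x,\tilde g\rangle$. Since $0\le\langle x,\tilde g\rangle\le J\le\varepsilon^2$, we obtain

$$0\equiv-\langle Df+\psi,\bar Df-\psi\rangle\equiv\|\psi\|^2+\langle\psi,(\bar D-D)y_\perp\rangle.\tag{15}$$

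The last step uses $f=r-y_\perp$ and (13). Add (14) and (15), and note that $\psi+\bar Dy_\perp=\bar Dr-k$. This gives

$$0\equiv A+\big(\|Dz_\perp\|^2-\|y_\perp\|^2\big)+\|\bar Dr-k\|^2 .$$

We bound the three terms from below.

- Put $\chi=P\tilde x_\perp/\delta\in G\cap\mathcal M_1^\perp$. Then $\kappa^2\|P\tilde x_\perp\|^2=\langle\tilde x_\perp,\chi\rangle=\|D\chi\|^2$. Hence $A=\|\tilde x_\perp-D\chi\|^2-2\langle e,\bar D\chi\rangle$. The square is at least $\|Q\tilde x\|^2$, and the other term is $\equiv0$.
- Since $z_\perp\in G$, we have $\|Dz_\perp\|^2=\|\tilde\lambda_\perp\|^2\ge\|y_\perp\|^2$.
- The third term is at least $\|Qk\|^2\ge\|Q\tilde g\|^2+\frac d{dt}\|Q\tilde g\|^2$.

This proves the bound for $Q\tilde u=Q\tilde x+Q\tilde g$. Finally, (11) gives $\|e\|^2\le\|e\|\|Q\tilde u\|+B$, so $\|e\|^2\le\|Q\tilde u\|^2+2B$. ∎

The next lemma relates threshold crossings to the energy loss $J$.

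**Lemma 5:** *(a) For every $K\ge1$, $B\le CKJ+C(\varepsilon^3/K)^{1/2}\|e\|$.*

*(b) If $\|\tilde u\|\le\varepsilon$ and $\|O\tilde u\|\ge c_1\varepsilon$, then $J+\|Q\tilde u\|^2\ge c\varepsilon^3$, where $c$ depends on $c_1$.*

Proof: Write $v\in\mathcal R$ as $v_0+D\chi_1+\bar D\chi_2$, with $v_0\in\mathcal C$ and $\chi_i\in G$. The space $\mathcal C$ is finite-dimensional, $X$ is bounded, and $|Y|\le\theta+a$. Hence $|v_0|\le C(1+a)\|v\|$ pointwise.

(a) If $\|v\|=1$, then $|v|\le Ca+\Theta$, where $\Theta=C+|\chi_1|+|\chi_2|$. The variable $\Theta$ is independent of $a$ and has bounded third moment. By (11),

$$\varepsilon\langle e,v\rangle\le(C\varepsilon+K)J+\mathbb E\big[|e|\,\varepsilon\Theta\,1\{Ka<\varepsilon\Theta\}\big].$$

Since $a$ has bounded density, $\mathbb E[\varepsilon^2\Theta^2\,1\{Ka<\varepsilon\Theta\}]\le C\varepsilon^3/K$. Apply Cauchy–Schwarz and take the supremum over $v$.

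(b) We may assume $\|Q\tilde u\|\le c_1\varepsilon/2$. Then for $v=\Pi\tilde u$, some $\chi_i$ has norm at least $c\varepsilon$. Let $s=\varepsilon/(2\varepsilon_0)$. Consider the event $s/2\le a\le s$, intersected with $\{D=1\}$ if $i=1$ and with $\{D=0\}$ if $i=2$.

This event has probability at least $c\varepsilon$, because $Y$ has a positive continuous density. On it, $|v_0|\le C\varepsilon$. So with conditional probability at least $c$, the independent normal variable $\chi_i$ carries $u^*+v$ past the threshold nearest to $u^*$ by at least $2s$.

When this happens, either $|Q\tilde u|\ge s$ or $|e|\ge s$. By (11), $(Q\tilde u)^2+\tilde x\tilde g\ge s^2/2$ in both cases. Taking expectations proves (b). ∎

It remains to show that the error cannot stay inside $\mathcal C$.

**Lemma 6:** *On every time interval of length one, $\int V\,dt\le C\int(\|O\tilde u\|^2+\|e\|^2)\,dt$.*

Proof: First let $(u(t),\lambda(t))$ solve the linear system (12) with $e=0$, starting from $w$. We omit the tildes. Put $\nu(w)^2=\int_0^1\|Ou\|^2dt$. The subspace $\mathcal K=\bar D\mathcal C\times\{0\}$ is invariant, and $\nu$ vanishes on it.

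Conversely, suppose that $\nu(w)=0$. Then $u(t)$ and $\Phi^{\mathrm T}\lambda(t)$ lie in $\mathcal C$. Let $\lambda_1$ be the part of $\lambda(t)$ orthogonal to $\lambda^*$. Then $\Phi^{\mathrm T}\lambda_1$ is a function of $(X,\zeta^*)$, so it is orthogonal to $W\lambda_1\in G$. Consequently

$$\|\lambda_1\|\ge\|U^{\mathrm T}\lambda_1\|=\|\Phi^{\mathrm T}\lambda_1-\kappa W\lambda_1\|\ge\kappa\|\lambda_1\|,$$

and $\lambda_1=0$.

Now $\dot\lambda=\Phi Du$ and $W^{\mathrm T}Du$ are multiples of $\lambda^*$. So $UDu$ is a multiple of $Uh^*-\sigma\xi$. By (5), either $\sigma>0$ or $\bar Dh^*=-\bar DX\ne0$, and each forces $Du=0$. Then $D\Phi^{\mathrm T}\lambda=0$, and $Dg^*\ne0$ forces $\lambda=0$. Thus $w\in\mathcal K$.

For general $w$ and $0<s\le1$, Taylor expansion on $[0,s]$ gives

$$\|Ou(0)\|+\|O\dot u(0)\|\le Cs^{-3/2}\nu(w)+Cs\|w\|.$$

Also $\|w\|\le C(\|u(0)\|+\|\dot u(0)\|)$, because $\Phi^{\mathrm T}$ is bounded below. Fixing a small $s$ gives $\|w\|\le C\nu(w)+\|Fw\|$ for a bounded operator $F$ of finite rank.

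Any bounded sequence with $\nu\to0$ therefore has a convergent subsequence, with limit in $\mathcal K$. Applying this to unit vectors orthogonal to $\mathcal K$ shows that $\nu(w)\ge c\operatorname{dist}(w,\mathcal K)$.

On a unit interval, the true solution of (12) differs from the linear one by at most $C(\int\|e\|^2)^{1/2}$. The lemma now follows from the invariance of $\mathcal K$ and

$$2V\le\|D\tilde u\|^2+\|\tilde\lambda\|^2+\|e\|^2\le\operatorname{dist}(\tilde w,\mathcal K)^2+\|e\|^2 .\qquad∎$$

**Theorem 2:** *In the limit model, every trajectory of (2) satisfies $\|w(t)-w^*\|\le C/(1+t)$.*

Proof: Suppose that $\|\tilde w\|\le\varepsilon$ on $[t_0,\infty)$, and that $C_0\sqrt V\ge\varepsilon/4$ on $[t_0,t_0+T]$. We bound $T$. Let $S$ be the integral of $\|Q\tilde u\|^2+\|e\|^2$ over the latter interval.

By (3), $\int J\le\varepsilon^2/2$. Lemmas 4 and 5(a) give $S\le CK\varepsilon^2+C(T\varepsilon^3S/K)^{1/2}$. Hence

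$$S+\int J\le C\big(K\varepsilon^2+T\varepsilon^3/K\big).$$

Both $\|O\tilde u\|$ and $\|e\|$ are at most $\varepsilon$. By Lemma 6, one of them exceeds $c\varepsilon$ on a fixed fraction of each unit subinterval. Lemma 5(b) then gives

$$S+\int J\ge c(T-1)\varepsilon^3 .$$

Choosing $K$ to be a large constant yields $T\le C/\varepsilon$.

So $C_0\sqrt{V(t_1)}\le\varepsilon/4$ at some $t_1\le t_0+C/\varepsilon$. By (4), $\|\tilde w\|\le\varepsilon/2$ from time $t_1+2$ on. Summing these waiting times over $\varepsilon=2^{-j}\varepsilon_0$ proves the theorem. ∎

## V. Convergence Time

### A. The Undamped Network

Let $w^\circ=(u^\circ,\lambda^\circ)$ be an equilibrium of the finite network. Its output $x^\circ$ solves (1). We must check that $w^*$ represents this exact solution.

**Lemma 7:** *For each $\iota>0$ and each sufficiently large fixed $t$, the finite network (2) satisfies $\|w(t)-w^\circ\|\le\iota$ w.h.p.*

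Proof: Let $v^*=\mathbb E|x^*|$, $r^*=\|h^*\|$ and $\ell^*=\|\lambda^*\|=\sqrt\delta\,\tau/\theta$. Consider the convex sets

$$\mathcal P_\eta=\{x:\ \|\Phi x-b\|\le\eta,\ \|x\|_1/n\le v^*+\eta\},$$

$$\mathcal D_\eta=\{(g,\lambda):\ \|g\|_\infty\le1,\ \|g+\Phi^{\mathrm T}\lambda\|\le\eta,\ \langle g,x_0\rangle-\sigma\langle\xi,\lambda\rangle\ge v^*-\eta\}.$$

Fix positive $r\ne r^*$ and $\ell\ne\ell^*$. We claim that, for small $\eta$, w.h.p. $\mathcal P_\eta$ misses $\{\|x-x_0\|=r\}$ and $\mathcal D_\eta$ misses $\{\|\lambda\|=\ell\}$.

Apply (7) conditionally on $(x_0,\xi)$. Put $\hat x=T_\theta(x_0+\tau\gamma_1)$, $\hat h=\hat x-x_0$ and $\hat g=(\tau\gamma_1-\hat h)/\theta$. The vector $\hat\omega=(\hat h,\sigma\sqrt\delta)$, whose last component is a scalar, has norm tending to $\sqrt\delta\,\tau$. Below, errors that vanish in probability are absorbed into $O(\eta)$.

*Primal set.* Put $h=x-x_0$, $\omega=(h,\sigma\sqrt\delta)$ and $\Delta=\|x\|_1/n-\langle\hat g,x\rangle\ge0$. Note that $\theta\langle g^*,h^*\rangle=\delta\sigma^2$. The event on the right of (7) requires

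$$\|\omega\|\|\hat\omega\|\le\tau\langle\gamma_1,h\rangle+O(\eta)\le\langle\omega,\hat\omega\rangle-\theta\Delta+O(\eta).$$

Hence $\Delta=O(\eta)$ and $\omega=s\hat\omega+O(\sqrt\eta)$, where $s=\kappa\sqrt{r^2+\delta\sigma^2}/\tau\ne1$.

If $\sigma>0$, the last component gives a contradiction. If $\sigma=0$, consider the indices with $|\hat g_j|\le\frac12$. On them, $x=(1-s)x_0+O(\sqrt\eta)$ in norm, while $n^{-1}\sum|x_j|\le2\Delta$. This contradicts $\mathbb E[|X|\,1\{|Y|\le\theta/2\}]>0$.

*Dual set.* Put $\omega=(\kappa\ell\gamma_1-g,\,-\kappa\langle\xi,\lambda\rangle)$. The event in (7) requires $\|\kappa\ell\gamma_1-g\|\le\kappa|\langle\gamma_2,\lambda\rangle|+O(\eta)$. Since $\kappa\gamma_2$ and $\kappa\xi$ are asymptotically orthonormal, $\|\omega\|\le\ell+O(\eta)$. On the other hand, $\langle\gamma_1,\hat h\rangle\to\delta\tau$ gives

$$\langle\omega,\hat\omega\rangle\ge\ell\sqrt\delta\,\tau+\big(v^*-\langle g,\hat x\rangle\big)-O(\eta).$$

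The bracket is at least $-o(1)$. By Cauchy–Schwarz it is therefore $O(\eta)$, and $\omega=(\kappa\ell/\tau)\hat\omega+O(\sqrt\eta)$. Thus $g=(\ell/\ell^*)\hat g+O(\sqrt\eta)$. Pairing with $\hat x$ gives $v^*=(\ell/\ell^*)v^*+O(\sqrt\eta)$, a contradiction. This proves the claim.

Use the claim with radii $r^*\pm\varepsilon$, for small $\varepsilon$. By Theorem 2 and Lemma 2, for large $t$ the output $x(t)$ lies w.h.p. in $\mathcal P_\eta$ and between the two spheres. By convexity all of $\mathcal P_\eta$ lies between them. The parallelogram law then bounds its diameter by $4\sqrt{r^*\varepsilon}$.

A correction of norm at most $C\|\Phi x(t)-b\|$ makes $x(t)$ feasible. So $x^\circ\in\mathcal P_\eta$ w.h.p., and $x^\circ$ is close to $x(t)$. In particular $\|x^\circ\|_1/n\to v^*$ in probability.

By strong duality, $(g^\circ,\lambda^\circ)\in\mathcal D_\eta$ w.h.p., and the same holds for $(g(t),\lambda(t))$. The same diameter argument makes $\lambda^\circ$ close to $\lambda(t)$, and hence $g^\circ$ close to $g(t)$. ∎

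Now compare any state or output with that of (2) at a late time. By Lemmas 2 and 7 and Theorem 2, its distance to $w^\circ$ or $x^\circ$ converges in probability to the corresponding distance to $w^*$ or $x^*$.

**Theorem 3:** *In the model of Section II-C, there is a constant $C$ such that, for every fixed $t\ge1$, the undamped network (2) satisfies w.h.p.*

$$\sup_{s\ge t}\|x(s)-x^\circ\|\le C/t .$$

*The constant depends only on $\delta$, $\sigma$, and the laws of $X$ and the initial entries.*

Proof: By (3), applied with $w^\circ$, the supremum is at most $\|w(t)-w^\circ\|$. This converges in probability to the distance bounded in Theorem 2. ∎

In particular, the amplitude of the permanent oscillation in Theorem 1 tends to zero in probability as $n\to\infty$.

### B. Comparison with Other Networks

The last theorem shows that Theorem 3 is sharp. Its proof adapts the conditional-expectation idea used for estimation bounds in [18].

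**Theorem 4:** *In the same model, every Lipschitz network has constants $c,t_0>0$ such that, for each fixed $t\ge t_0$, its output satisfies $\|x(t)-x^\circ\|\ge c/t$ w.h.p.*

Proof: It suffices to work in the limit model. Set $H_2^{-1}=\{0\}$. For $q\ge0$, let $H_1^q$ consist of the square-integrable functions of the seeds and of $WH_2^{q-1}$. Let $H_2^q$ consist of those of the seeds and of $UH_1^q$. We call $q$ the level.

These closed spaces increase with $q$, and $b\in H_2^0$. By independence, $W^{\mathrm T}H_1^q\subset H_2^{q-1}$ and $U^{\mathrm T}H_2^q\subset H_1^q$. So a program step raises the level by at most one.

We show by induction that $\zeta_q$ is the projection of $\zeta^*$ onto $WH_2^{q-1}$. This holds for $q=0$. If it holds for $q$, then $\zeta^*-\zeta_q$ is independent of $H_1^q$, so $h_q$ is the projection of $h^*$ onto $H_1^q$. Then $U(h^*-h_q)$ is centered and independent of $H_2^q$, and (10) gives the next case. By (9),

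$$\operatorname{dist}(x^*,H_1^q)=\|h^*-h_q\|=\sqrt\delta\,d_{q+1}\ge c/(q+2).$$

Let $L\ge1$ be a Lipschitz constant of the vector field. The $j$th Picard iterate has level at most $Cj$. Its error at time $t$ is at most $C\sum_{i>j}(Lt)^i/i!\le C\exp(3Lt-j)$. Taking $j=\lceil4Lt\rceil$ gives $\|x(t)-x^*\|\ge c/t-C\exp(-Lt)$ for $t\ge1$. ∎

## VI. Conclusion

The undamped LPNN-LCA network almost never converges exactly. Yet on large Gaussian problems satisfying (5), it reaches accuracy $\varepsilon$ in time $\Theta(1/\varepsilon)$, independently of the dimension, and keeps that accuracy forever. In this regime neither the augmented term nor the projection term can improve the order.

The results concern continuous time and Gaussian matrices, and the constants are not claimed to be uniform as $\sigma\to0$. The noiseless exact-recovery regime, the $\pm1$ matrices used in [1], and the size of the remaining oscillation as a function of $n$ are left for future work.
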